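# How deep must a transformer be to align tokens? Optimal Transport without Exponential Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax attention can approximate entropy-regularized optimal transport (OT) between two sets of $n$ points. The known guarantee, due to Daneshmand, needs a depth that is polynomial in $n$ and in the inverse error $1/\varepsilon$, and exponential in the inverse regularization $1/\lambda$. We reduce all three dependencies exponentially. A two-head, attention-only transformer of width $2d+16$, whose weights depend only on $\lambda$, approximates every entry of the transport plan to relative error $\varepsilon$ at depth $\mathrm{poly}(1/\lambda,\log n,\log(1/\varepsilon))$. For additive error, the depth is nearly linear in $1/\lambda$. The prompt gives each token one random number, and the guarantees hold with high probability for every input. Implementing Sinkhorn's algorithm cannot give these bounds, even for $n=2$. We also prove that Daneshmand's deterministic layer converges linearly, which answers a question in that paper.

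## 1 Introduction

One way to understand what a transformer can compute in context is to exhibit weights under which its layers run an algorithm. Daneshmand (2024) applied this approach to token alignment, after observing that attention maps in translation models move toward the OT plan between word embeddings as depth grows.

Given $x_1,\dots,x_n,y_1,\dots,y_n\in\mathbb R^d$, let $C_{ij}=\|x_i-y_j\|^2$. The regularized plan is
$$P^*=\arg\min_{P\text{ doubly stochastic}}\ \sum_{ij}P_{ij}C_{ij}+\lambda P_{ij}\log P_{ij}.$$
Sharp alignments correspond to small $\lambda$. Throughout, $\beta\ge1$ is an upper bound on $\max_{ij}C_{ij}/\lambda$. We ask how many layers are needed before an attention matrix is close to $P^*$.

### 1.1 Depth bounds for OT

Daneshmand constructs attention layers that take gradient steps on the dual problem. The resulting error bound, in Hilbert's projective metric, is $O(n^{3/2}e^{1/\lambda}/\sqrt\ell)$ for the best of the first $\ell$ layers. The appendix of that paper lowers $n^{3/2}$ to $\sqrt n$. The paper asks whether the depth $O(\varepsilon^{-2})$ can be reduced to the $O(\log(1/\varepsilon))$ iterations of Sinkhorn's algorithm.

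We know of no better depth bound for this model. Tay et al. (2020) and Sander et al. (2022) build Sinkhorn's iteration into a modified attention layer. The universality theorems of Furuya et al. (2024) and Fraiman (2026) give no rates. Outside transformers, Sinkhorn's algorithm needs $e^{O(\beta)}\log(1/\varepsilon)$ iterations (Franklin and Lorenz, 1989). Recent work sharpens its sublinear rate (Wang, 2026) and accelerates its local rate (Chen and Xu, 2026).

### 1.2 An observation on Sinkhorn's algorithm

Matching Sinkhorn's algorithm would leave the exponential factor in place, because its classical slow instance occurs with quadratic costs. Take $x=(0,2)$ and $y=(-1,1)$ on the line. The kernel $e^{-C_{ij}/\lambda}$ is proportional to $\left(\begin{smallmatrix}1&1\\a&1\end{smallmatrix}\right)$ with $a=e^{-8/\lambda}$. Comparing cross-ratios gives $P^*_{12}\le\sqrt a=e^{-4/\lambda}$.

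Let $t$ be the ratio of the second column scaling to the first, initially $1$. After row normalization, entry $(1,2)$ equals $t/(1+t)$. The first column sum is at least $1/(1+t)$ and the second is at most $(1+2t)/(1+t)$. Column normalization therefore increases $1/t$ by at most $2$. After $k$ iterations, the row-normalized entry $(1,2)$ is still at least $1/(2k+2)$.

So constant relative error takes $\Omega(e^{4/\lambda})$ iterations, and additive error $\varepsilon\ge e^{-4/\lambda}$ takes $\Omega(1/\varepsilon)$.

### 1.3 Contributions

**Contribution (1): Depth bounds.** One sequence of attention layers serves all $n$ and all inputs, and reaches entrywise relative error $\varepsilon$ at depth $\mathrm{poly}(\beta+\log(n/\varepsilon))$. Additive error $\varepsilon$ needs only depth $\beta\,\mathrm{polylog}(n\beta/\varepsilon)$ (Theorem 3.2). The architecture and the number of tokens are those of Daneshmand. The prompt has seven more columns and contains random seeds.

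**Contribution (2): A second-order mechanism.** Attention layers can sample from the Hessian of the dual problem, store a sparse preconditioner across the tokens, and take Newton-type steps. They need no feedforward layers and no padding tokens.

**Contribution (3): Linear convergence without randomness.** Daneshmand's layer, with a stepsize independent of $n$, converges geometrically in depth (Theorem 3.3). Its rate remains exponentially small in $\beta$.

## 2 Background

### 2.1 Entropy regularization

Put $c=C/\lambda$. Let $V$ consist of row vertices $1,\dots,n$ and column vertices $1',\dots,n'$. For $z\in\mathbb R^V$ define
$$P(z)_{ij}=e^{z_i-z_{j'}-c_{ij}},\qquad g(z)_i=\sum_jP(z)_{ij}-1,\qquad g(z)_{j'}=1-\sum_iP(z)_{ij}.$$
The map $g$ is the gradient of the convex dual objective $\sum_{ij}P(z)_{ij}-\sum_iz_i+\sum_jz_{j'}$. Its Jacobian $L(z)$ is the Laplacian of the complete bipartite graph with edge weights $P(z)_{ij}$.

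By Sinkhorn (1967) and Cuturi (2013), $P^*=P(z^*)$ for a zero $z^*$ of $g$. Shift $z^*$ by a constant so that $\sum_ie^{z_i^*}=1$. The column equations give $z^*_{j'}\in[-\beta,0]$, and the row equations then give $e^{-z_i^*}\le ne^\beta$. Hence
$$z^*\in[-\beta-\log n,\,0]^V,\qquad P^*_{ij}\ge e^{-2\beta}/n.\tag{1}$$

Box-constrained Newton methods solve this dual problem in a number of rounds nearly linear in $\beta$ (Cohen et al., 2017; Allen-Zhu et al., 2017). They work with the entries of the matrix explicitly. Here the matrix has $n^2$ entries, and each token has only a constant number of free coordinates.

### 2.2 Softmax self-attention

A head maps a matrix $Z$, with one row per token, to
$$\mathrm{atten}_{W,U}(Z)=\mathrm{softmax}(ZWZ^\top)\,ZU,$$
where softmax acts on rows. The *score* of key $j$ for query $i$ is thus a bilinear form in rows $i$ and $j$. The *value* of token $j$ is linear in row $j$.

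Transformers are known to simulate programs and parallel computation (Giannou et al., 2023; Sanford et al., 2024; Merrill and Sabharwal, 2025). Those simulations use feedforward layers, together with growing width or additional tokens.

### 2.3 The engineered prompt

The prompt $Z_0\in\mathbb R^{(n+1)\times(2d+16)}$ has $n$ *data tokens* and one *sink token*, with rows
$$\big(x_i,\ y_i,\ \|x_i\|^2,\ \|y_i\|^2,\ 1,\ 0,\ \xi_i,\ \xi_i^2,\ 0_{10}\big)\quad\text{and}\quad\big(0_d,\ 0_d,\ 0,\ 0,\ 0,\ 1,\ 0,\ 0,\ 0_{10}\big).$$
The *seeds* $\xi_i$ are independent and uniform on $[0,1)$. We write $\chi$ and $\bar\chi$ for the columns that indicate the data tokens and the sink. The last ten columns are *registers*, named
$$\mathtt{mem},\ \mathtt{tmp},\ \mathtt{tape},\ \mathtt q,\ \mathtt{q2},\ \mathtt k,\ \mathtt{k2},\ \mathtt u,\ \mathtt v,\ \mathtt{out}.$$
The norms, the sink and the use of zero columns as memory come from Daneshmand (2024). Random features play a similar role to our seeds in graph networks (Sato et al., 2021).

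### 2.4 Transformer

Layer $\ell$ has two heads and a residual connection:
$$Z_\ell=Z_{\ell-1}+\sum_{m=1}^2\mathrm{atten}_{W_{\ell,m},U_{\ell,m}}(Z_{\ell-1}).$$
Arithmetic is exact, as in Daneshmand (2024). Our weights involve $d$ only through the identity block that forms $\langle x_i,y_j\rangle$.

### 2.5 Notations

$A^{(\ell)}\in\mathbb R^{n\times n}$ is the data-token block of the second head's attention matrix at layer $\ell$. The additive and relative errors are
$$\|A-P^*\|_1=\sum_{ij}|A_{ij}-P^*_{ij}|,\qquad\Delta(A)=\max_{ij}\big|\log(A_{ij}/P^*_{ij})\big|.$$
Our attention matrices are diagonal scalings of $e^{-c_{ij}}$. Their scaling vectors are therefore within Hilbert distance $2\Delta(A)$ of the optimal ones, so $\Delta$ controls the error measured by Daneshmand.

We write $\preceq$ for the semidefinite order, $1_a$ for a coordinate vector, and $\mathrm{osc}(f)=\max f-\min f$. All constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute, and $h_0$ is a sufficiently large absolute constant.

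## 3 A Second-Order Mechanism for OT

We first describe a class of parallel programs that attention layers can run. A **token program** with size parameter $h$, memory $S$ and length $T$ is a fixed list of $T$ instructions. The data tokens execute it in lockstep, each on its own $S$ bits, which are initially zero. Numbers are kept in fixed fields in fixed-point two's complement, with at most $S$ digits. One field holds the output. There are three instructions.

- **Gate** overwrites a bit with the NAND of two bits.
- **Coin** overwrites a bit with a fresh random bit.
- **Sum** reads integers $q_i,k_i$ and numbers $u_i,v_i$ from each token $i$. With
$$\sigma_i=\sum_{j:\,k_j=q_i}e^{u_i+v_j-\tilde c_{ij}},$$
it returns $2^{-s}\lfloor2^s\sigma_i/(1+\sigma_i)+\zeta_i\rfloor$ to token $i$. The instruction specifies the precision $s$ and the matrix $\tilde c\in\{0,c,c^\top\}$. The number $\zeta_i\in[0,1)$ is made of $6h$ fresh random bits.

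Thus Sum always returns $\sigma_i/(1+\sigma_i)$ with error at most $2^{-s}$. It is the program's only access to the points.

> **Theorem 3.1 (Token Programs with Transformers).** Take a token program with $S\ge h\ge h_0$ and $T\le2^{2h}$, and a number $R\ge1$. There is a block of $T\,\mathrm{poly}(S)$ layers, using only the first head and depending only on the program, $\lambda$ and $R$, with the following property.
>
> Fix an input with $n\le2^h$, and run the program with the binary digits of $\xi_i$ as the random bits of token $i$. Outside a set of seeds of probability at most $2^{-2h}$, the block, started from any register contents bounded by $R$, ends with each token's output in $\mathtt{out}$ up to error $2^{-3h}$. The sink's output is taken to be $0$.
>
> Only the last layer writes to $\mathtt{out}$. The value matrices read only $\chi$, $\xi$ and registers, write only to registers, and have entries of size at most $2^{\mathrm{poly}(S)}$.

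Appendix A gives the weights. Our main result applies this theorem to a program that follows the solution of $g(z)+\mu z=0$ as $\mu$ decreases.

> **Theorem 3.2 (Approximation Bound).** There is an absolute constant $\kappa$ such that the following holds for every $\lambda>0$.
>
> **(a)** There is an infinite sequence of layers, depending only on $\lambda$, such that for all $n$, $d$, inputs and $\varepsilon\in(0,1/3)$, with probability at least $1-\varepsilon$ over the seeds,
> $$\Delta(A^{(\ell)})\le\varepsilon\qquad\text{for every }\ell\ge\kappa\big(\beta+\log(n/\varepsilon)\big)^\kappa.$$
>
> **(b)** For every $\beta\ge1$ there is an infinite sequence of layers, depending only on $\lambda$ and $\beta$, such that for all $n$, $d$, inputs with $\max C_{ij}\le\beta\lambda$ and $\varepsilon\in(0,1/3)$, with probability at least $1-\varepsilon$,
> $$\|A^{(\ell)}-P^*\|_1\le\varepsilon\qquad\text{for every }\ell\ge\kappa\,\beta\log^\kappa(n\beta/\varepsilon).$$

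Solving (a) for $\varepsilon$ shows how the error at depth $\ell$ improves:
$$\frac{\sqrt n\,e^{O(1/\lambda)}}{\sqrt\ell}\qquad\text{becomes}\qquad n\,e^{\beta}\exp\!\big(-(\ell/\kappa)^{1/\kappa}\big),$$
whenever the latter is below $1/3$. The guarantee also covers every later layer, and not only the best one. By Section 1.2, a network that performs one Sinkhorn iteration per layer can satisfy neither (a) nor (b). The proof is in Appendices B–D.

For fixed $n$ and $\beta$, depth logarithmic in $1/\varepsilon$ is possible without seeds. The next theorem concerns Daneshmand's gradient layer with stepsize $\lambda$, in the normalization written out in Appendix E.

> **Theorem 3.3 (Linear Convergence).** Repeat the deterministic two-head layer of Appendix E, whose weights depend only on $\lambda$. Let $\hat A^{(\ell)}$ be the first head's attention matrix after $\ell$ layers, normalized over the data keys. For all $n$, $d$, inputs and $\ell\ge0$,
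> $$\Delta(\hat A^{(\ell)})\le(\beta+3\log n)\exp\!\Big(-\frac{e^{-\beta}\lfloor\ell/2\rfloor}{(2+\beta+2\log n)^2}\Big).$$

## 4 Discussions

The exponential cost of small regularization can be avoided within standard softmax attention. Our results concern what the architecture can express, and they leave several questions open.

*Randomness.* Theorem 3.2 uses seeds to name tokens and to sample edges. We do not know whether its bounds hold with a deterministic prompt of the same size.

*Size of the constants.* The exponent $\kappa$ is large and we have not optimized it. The weights are also large, they vary between layers, and one register carries many bits. The construction is not a practical algorithm.

*Training.* We make no claim that training finds these weights. Inputs like the one in Section 1.2 could be used to test whether a trained model does better than Sinkhorn's iteration.

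# Appendix

## A Proof of Theorem 3.1

We run the program with three ideal operations and then realize each operation by one layer. We use two standard devices: bit extraction (Bartlett et al., 1998) and large scores that harden attention (see Yang et al., 2026). By adding $\mathrm{poly}(S)$ memory bits and $\mathrm{poly}(S)$ gates per Sum, we may assume that $q_i^2$ and $k_i^2$ are in memory before every Sum. We keep the name $S$ for the enlarged memory.

**Ideal operations.** Let $\gamma=2^{-6h}$. The following operations act on all data tokens and leave the sink's registers at zero.

- *Linear* adds to the registers a linear function of $1$, $\xi_i$ and the token's own registers. It is *legal* if the seeds are pairwise at least $\gamma/2$ apart.
- *Threshold* adds a fixed vector to the registers if $f_i>0$, where $f_i$ is an affine function of the token's registers. It is legal if $|f_i|\ge\gamma/2$ for all $i$.
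- *Ratio* adds $\sigma_i/(1+\sigma_i)$ to $\mathtt{tmp}$, with $\sigma_i$ formed from $\mathtt q,\mathtt k,\mathtt u,\mathtt v$. It is legal if $\mathtt q,\mathtt k$ hold integers and $\mathtt{q2},\mathtt{k2}$ hold their squares.

**Running the program.** Between instructions, $\mathtt{mem}$ holds the memory as an integer in $[0,2^S)$, and $\mathtt{tape}\in[0,1)$ holds the unused digits of the seed. The other registers, apart from $\mathtt{out}$, are zero. Two initial Linear operations establish this. The first subtracts every register except $\mathtt{out}$ from itself, and the second adds $\xi_i$ to $\mathtt{tape}$.

A *scan* applies Threshold with $f=\mathtt{mem}-2^t+\frac12$ for $t=S-1,\dots,0$, moving $2^t$ from $\mathtt{mem}$ to $\mathtt{tmp}$. A Linear operation then moves $\mathtt{tmp}$ back. Threshold $t$ fires exactly when bit $t$ is set, and it is always legal. It can also add constants to other registers, or omit the addition to $\mathtt{tmp}$. So a scan can load any affine functions of the bits and erase any set of bits.

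A *draw* applies Threshold with $f=\mathtt{tape}-\frac12$, subtracting $\frac12$ from $\mathtt{tape}$ and adding a chosen constant to another register. A Linear operation then doubles $\mathtt{tape}$. This consumes one digit of the seed.

The instructions are executed as follows, with a final Linear operation to clear $\mathtt u$.

- For Gate, a scan loads the sum of the two input bits into $\mathtt u$ and erases the target bit. Threshold with $f=\frac32-\mathtt u$ then sets the target.
- For Coin, a scan erases the target bit and a draw sets it.
- For Sum, a scan loads $\mathtt q,\mathtt{q2},\mathtt k,\mathtt{k2},\mathtt u,\mathtt v$ and erases the target field. After Ratio, a Linear operation sets $\mathtt u=2^s\mathtt{tmp}$ and clears $\mathtt{tmp},\mathtt q,\mathtt{q2},\mathtt k,\mathtt{k2},\mathtt v$. Next, $6h$ draws add $\zeta_i$ to $\mathtt u$. Finally, for $t=s,\dots,0$, Threshold with $f=\mathtt u-2^t$ subtracts $2^t$ from $\mathtt u$ and sets the corresponding target bit.

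At the end, a scan loads the output into $\mathtt u$, and a Linear operation adds $\mathtt u-\mathtt{out}$ to $\mathtt{out}$. The total number of operations is $m=T\,\mathrm{poly}(S)$.

**Legality.** Two given seeds are closer than $\gamma/2$ with probability at most $\gamma$. A draw is illegal at a given token with probability $\gamma$, because $\mathtt{tape}$ is uniform. The last thresholds of a Sum are legal unless $2^s\sigma_i/(1+\sigma_i)+\zeta_i$ is closer than $\gamma/2$ to an integer. This happens for at most one of the $1/\gamma$ values of $\zeta_i$, and $\zeta_i$ is independent of $\sigma_i$. Hence all operations are legal except with probability at most
$$\gamma\big(n^2+nT(6h+1)\big)\le2^{-2h}.$$

**Choice of parameters.** Choose $p=\mathrm{poly}(S)$ so that $2^p$ bounds $4/\gamma^2$, all coefficients of the operations, and all ideal registers other than $\mathtt{out}$. Put $G=2^{p+2}\Lambda$, with $\Lambda\ge1$ fixed below. For a data query $i$, use the following scores and values.

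| Operation | Score of data key $j$ | Score of sink | Value of token $j$ |
|---|---|---|---|
| Linear | $-G(\xi_i^2-2\xi_i\xi_j+\xi_j^2)$ | $-G$ | the linear function, with $\chi_j$ in place of $1$ |
| Threshold | $Gf_i$ | $0$ | $\chi_j$ times the fixed vector |
| Ratio | $\mathtt u_i+\mathtt v_j-\tilde c_{ij}-G(\mathtt{q2}_i-2\mathtt q_i\mathtt k_j+\mathtt{k2}_j)$ | $0$ | $\chi_j$, written to $\mathtt{tmp}$ |

These scores are bilinear forms. To see this, expand $\lambda c_{ij}=\|x_i\|^2-2\langle x_i,y_j\rangle+\|y_j\|^2$. Multiply terms that involve only $i$ by $\chi_j$, terms that involve only $j$ by $\chi_i$, and constants by $\chi_i\chi_j$. The sink score $-G$ is $-G\chi_i\bar\chi_j$. In every layer we also add $G\bar\chi_i\bar\chi_j$, so that the sink attends to itself.

**Error propagation.** Consider a legal ideal state. The ideal operation is obtained exactly if attention is restricted to the following keys:

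- the query itself, for Linear and for the sink query;
- the data keys or the sink, according to the sign of $f_i$, for Threshold;
- the sink and the keys with $k_j=q_i$, for Ratio.

Every other key scores at least $\Lambda$ below some retained key. The other keys therefore have total weight at most $ne^{-\Lambda}$, and the layer differs from the ideal operation by at most $2^{O(p)}e^{-\Lambda}$.

Within distance $1$ of an ideal state, scores are $\Lambda2^{O(p)}$-Lipschitz in the registers, in the maximum norm. Values are bounded by $2^{O(p)}$ and are $2^{O(p)}$-Lipschitz. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Let $E_t$ be the largest error after $t$ layers, over all $n+1$ tokens and all registers except $\mathtt{out}$. While $E_t\le1$,
$$E_{t+1}\le\Lambda2^{O(p)}E_t+2^{O(p)}e^{-\Lambda}.$$

The scores of Linear do not involve the registers. So the first layer gives $E_1\le2nRe^{-\Lambda}$ from any allowed starting state. For the same reason, the last layer leaves in $\mathtt{out}$ the content of $\mathtt u$, up to $2n(R+2^{p+1})e^{-\Lambda}$. No other layer reads or writes $\mathtt{out}$. All errors are thus at most $R(\Lambda2^{O(p)})^{m+1}e^{-\Lambda}$, which is below $2^{-3h}$ for a suitable $\Lambda=\mathrm{poly}(S,T,\log 2R)$. ∎

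## B Proof of Theorem 3.2

**Challenge.** The Hessian $L(z)$ can have exponentially small nonzero eigenvalues, and its $n^2$ weights do not fit in the program's memory. It is also stable only under steps that are small in $\ell_\infty$, which Newton steps need not be.

**Proof sketch.** There are three steps.

1. We add a ridge term $\mu z$ to $g$ and lower $\mu$ slowly. A maximum principle keeps Newton steps small in $\ell_\infty$ without box constraints. Liu et al. (2026) use nonnegativity of inverses in a similar way for a different scaling problem. Our estimate of the quadratic remainder is a discrete analogue of the BMO estimate of Tevzadze (2008).
2. We solve the Newton systems with the squaring chain of Peng and Spielman (2014), sparsified by resistance sampling (Spielman and Srivastava, 2011). Each chain supplies the resistances for the next, as in Li et al. (2013) and Kapralov et al. (2014). The peeling technique of Barenboim and Elkin (2010) spreads the samples evenly over the tokens. We show that Sum instructions suffice for all of this.
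3. We stack programs of growing size, so that the weights need no knowledge of $n$ or $\varepsilon$.

**Preliminaries.** Until the last paragraph of this appendix, and in Appendices C and D, assume that $h\ge h_0$, that $n\le2^h$, and that $\beta\le2^h$ is an integer. Put
$$D=\beta+h,\qquad\theta=\tfrac1{100},\qquad\mu_0=2^{h+7},\qquad g_\mu(z)=g(z)+\mu z.$$
Then $\|z^*\|_\infty\le D\le2^{h+1}$ by (1). Call $z$ **$\mu$-centered** if $\|g_\mu(z)\|_\infty\le\theta\mu$.

**Lemma B.1.** If $z$ is $\mu$-centered and $0<\mu\le\mu_0$, then $\|z\|_\infty\le3D$ and $\|L(z)\|\le2^{3h}$. If also $\mu\le2^{-10h}$, then $\|P(z)-P^*\|_1\le2^{-2h}$.

**Lemma B.2.** Let $z$ be $\mu$-centered, with $(1-\frac\theta{3D})\mu\le\nu\le\mu\le\mu_0$ and $\nu\ge2^{-11h}$. Put $H=L(z)+\nu I$. Suppose that $\delta_0=0$ and
$$H\delta_{k+1}=H\delta_k-g_\nu(z+\delta_k)+e_k,\qquad\|e_k\|_2\le2^{-20h}.$$
Then $\|\delta_k\|_\infty\le1/20$ for all $k$, and $z+\delta_{20h}$ is $\nu$-centered.

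**Linear algebra on tokens.** Token $i$ hosts the vertices $i$ and $i'$. Each vertex draws $8h$ coins as its *name*. The names are distinct except with probability $2^{-5h}$, and the lemmas below assume that they are.

A routine is *cheap* if it uses $\mathrm{poly}(h)$ instructions and memory. A quantity is *computable* if, for every polynomial $p$ fixed in advance, a cheap routine returns it with error at most $2^{-p(h)}$. All inputs to routines have $\mathrm{poly}(h)$ digits. Local arithmetic, comparisons and logarithms at this precision are cheap, since they have Boolean circuits of polynomial size.

We use four definitions.

- A matrix $N$ indexed by $V$ is **accessible** if, whenever each vertex $a$ holds integers $q_a,k_a$ and a number $f_a$, the sums $\sum_{b:\,k_b=q_a}N_{ab}f_b$ are computable, each at its vertex $a$.
- A matrix is **stored** if it is a sum of terms $w1_a1_b^\top$, where each token holds $O(h^3)$ triples $(a,b,w)$ of $O(h)$ digits. Vertices are given by their names.
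- For a matrix $Y$ put $Y[a,b]=(1_a-1_b)^\top Y(1_a-1_b)$. A **sketch** for $N\succ0$ is a function $r(a,b)=\sum_t\alpha_t(\varphi_t(a)-\varphi_t(b))^2$ with $\mathrm{poly}(h)$ terms such that
$$N^{-1}[a,b]\le r(a,b)\le25\,N^{-1}[a,b].$$
The coefficients $\alpha_t\ge0$ are constants of the program, and vertex $a$ holds the numbers $\varphi_t(a)$.
- Let $K=16h$. A **chain** consists of stored symmetric matrices $B_0,\dots,B_{K-1}$ and program constants $\alpha_0,\dots,\alpha_K\ge0$. It represents
$$X=\sum_{k=0}^K\alpha_k\Pi_k\Pi_k^\top,\qquad\Pi_0=I,\quad\Pi_k=(I+B_0)\cdots(I+B_{k-1}).$$

Let $\eta=1/(20K)$. Let $\mathcal M$ be the set of symmetric matrices $N$ with nonpositive off-diagonal entries, nonnegative row sums, and $2^{-16h}I\preceq N\preceq I$.

**Lemma B.3.** If the vertices hold $z$ and $\|L(z)\|\le2^{4h}$, then $g(z)$ is computable and $L(z)$ is accessible. If $B$ is stored, then $B$ and $B^2$ are accessible, with zero error.

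**Lemma B.4.** Let $N\in\mathcal M$ be accessible, and let a sketch for $N$ be given. Except with probability $2^{-5h}$, a cheap routine produces a stored symmetric matrix $M$ with nonpositive off-diagonal entries, nonnegative row sums, and $e^{-\eta}N\preceq M\preceq N$.

**Lemma B.5.** Let $N\in\mathcal M$ be accessible with $N\succeq2^{-15h}I$. Suppose that the tokens hold a chain with $\frac12N^{-1}\preceq X\preceq\frac32N^{-1}$. Then:

1. $N^{-1}f$ is computable for any vector $f$ held by the vertices.
2. Except with probability $(K+1)2^{-5h}$, a cheap routine produces a chain with $e^{-0.06}N^{-1}\preceq X'\preceq e^{0.06}N^{-1}$.

All failure probabilities are conditional on the earlier part of the run.

**The program.** Fix numbers $\mu_1,\mu_2,\dots$ of $O(h)$ digits with
$$1-\tfrac\theta{3D}\le\mu_t/\mu_{t-1}\le1-\tfrac\theta{6D}.$$
Stop at the first $\tau$ with $\mu_\tau\le2^{-10h}$, so that $\tau=O(Dh)$. The point $z_0=0$ is $\mu_0$-centered, because $\|g(0)\|_\infty\le n$.

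Round $t$ starts from a $\mu_{t-1}$-centered point $z_{t-1}$. Put $H_t=L(z_{t-1})+\mu_tI$ and $N=2^{-4h}H_t$. By Lemmas B.1 and B.3, $N$ is accessible, lies in $\mathcal M$, and satisfies $N\succeq2^{-15h}I$.

Suppose that the tokens hold a chain as in Lemma B.5. The round performs the $20h$ steps of Lemma B.2 with $\nu=\mu_t$. It computes each step to accuracy $2^{-25h}$ per coordinate and keeps $26h$ binary places. This gives $\|e_k\|_2\le2^{4h}\sqrt{2n}\,2^{-25h}\le2^{-20h}$, so $z_t=z_{t-1}+\delta_{20h}$ is $\mu_t$-centered. The round then builds a new chain by Lemma B.5 and discards the old one.

The required chain is always available. In round 1 we have $\frac12\mu_0I\preceq H_1\preceq\frac32\mu_0I$, so $X=2^{4h}\mu_0^{-1}I$ works. Later, $\|z_t-z_{t-1}\|_\infty\le1/20$ gives $e^{-0.1}H_t\preceq H_{t+1}\preceq e^{0.1}H_t$. The chain built in round $t$ is therefore accurate within a factor $e^{0.16}<\frac32$ in round $t+1$.

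Only the names, $z_t$ and one chain pass between rounds, so the memory stays $\mathrm{poly}(h)$. The total failure probability is at most $(1+\tau(K+1))2^{-5h}\le2^{-2h}$. With Lemma B.1, this proves the following.

**Proposition B.6.** There is a token program depending only on $(\beta,h)$, with memory $\mathrm{poly}(h)$ and length $\beta\,\mathrm{poly}(h)\le2^{2h}$, that with probability at least $1-2^{-2h}$ finds $z$ with $\|z\|_\infty\le3D$ and $\|P(z)-P^*\|_1\le2^{-2h}$. Token $j$ outputs $z_{j'}$.

**Stacking the stages.** Now let $n$ and $\beta$ be as in Theorem 3.2. For $h\ge h_0$, put $\beta_h=h$ in case (a) and $\beta_h=\min(\lceil\beta\rceil,2^h)$ in case (b). Let $D_h=\beta_h+h$.

*Stage $h$* is the block of Theorem 3.1 for the program with parameters $(\beta_h,h)$. We concatenate the stages $h_0,h_0+1,\dots$. For $R$ we take a bound on the registers after the earlier stages. Such a bound exists independently of $n$, the input and the seeds, even when earlier stages fail. Indeed, each layer adds a convex combination of values, and the values read only $\chi$, $\xi$ and registers. Stage $h$ ends at a layer $\ell_h\le\beta_h\,\mathrm{poly}(h)$.

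The second head always has zero value matrix. During stage $h+1$, its score for a data query $i$ is $-c_{ij}-\mathtt{out}_j$ on data key $j$, and $-7D_h-\mathtt{out}_{\rm sink}$ on the sink. Every layer of stage $h+1$ sees in $\mathtt{out}$ the result of stage $h$.

Suppose that $n\le2^h$ and $\max c_{ij}\le\beta_h$. With probability at least $1-2^{1-2h}$, the conclusions of Theorem 3.1 and Proposition B.6 both hold for stage $h$. Let $\hat A$ be the row normalization of $P(z)$. Then
$$\|\hat A-P(z)\|_1=\sum_i\Big|\sum_jP(z)_{ij}-1\Big|\le\|P(z)-P^*\|_1\le2^{-2h}.$$
The data scores are within $2^{-3h}$ of $-c_{ij}-z_{j'}\ge-4D_h$, and the sink score is within $2^{-3h}$ of $-7D_h$. Since $D_h\ge h$, we get $A^{(\ell)}_{ij}=(1+O(2^{-3h}))\hat A_{ij}$ throughout stage $h+1$. Hence $\|A^{(\ell)}-P^*\|_1=O(2^{-2h})\le2^{-h}$ there.

The two conditions on $h$ persist for all later stages. A union bound shows that, with probability at least $1-2^{-h}$,
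$$\|A^{(\ell)}-P^*\|_1\le2^{-h}\qquad\text{for all }\ell>\ell_h.$$

For (b), take $h=\max(h_0,\lceil\log_2(2n\beta/\varepsilon)\rceil)$. For (a), take $h=\max(h_0,\lceil\log_2(2ne^{2\beta}/\varepsilon)\rceil)$, which is at least $\beta$. By (1), $|A^{(\ell)}_{ij}/P^*_{ij}-1|\le\varepsilon/2$, and so $\Delta(A^{(\ell)})\le\varepsilon$. ∎

## C Proofs of Lemmas B.1 and B.2

For a Laplacian $L$ and $\mu>0$, the matrix $(L+\mu I)^{-1}$ has nonnegative entries and row sums $1/\mu$. Also, $g(z)-g(\tilde z)=\bar L(z-\tilde z)$, where the Laplacian $\bar L$ is the average of $L(\cdot)$ over the segment from $\tilde z$ to $z$. Therefore
$$\|z-\tilde z\|_\infty\le\mu^{-1}\|g_\mu(z)-g_\mu(\tilde z)\|_\infty.\tag{2}$$

**Proof of Lemma B.1.** Since $g_\mu(z^*)=\mu z^*$, inequality (2) gives $\|z-z^*\|_\infty\le D+\theta$. Thus $\|z\|_\infty\le2D+\theta$ and $\|g(z)\|_\infty\le3D\mu$. The row and column sums of $P=P(z)$ are at most $1+3D\mu$, so $\|L(z)\|\le2+6D\mu_0\le2^{3h}$.

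If $\mu\le2^{-10h}$, all entries of $P$ and $P^*$ are at most $2$. Hence
$$\tfrac12\sum_{ij}(P_{ij}-P^*_{ij})^2\le\sum_{ij}(P_{ij}-P^*_{ij})\log\frac{P_{ij}}{P^*_{ij}}=\langle g(z),z-z^*\rangle\le12nD^2\mu.$$
By Cauchy–Schwarz, $\|P-P^*\|_1^2\le24n^3D^2\mu\le96\cdot2^{-5h}\le2^{-4h}$. ∎

**Proof of Lemma B.2.** By Lemma B.1,
$$\|g_\nu(z)\|_\infty\le\theta\mu+3D(\mu-\nu)\le2\theta\mu\le3\theta\nu.$$

*The steps stay small.* Products, absolute values and inequalities of vectors are entrywise here. Let $w_{ab}$ be the edge weights of $L(z)$, and define
$$\Gamma(\delta)_a=\sum_bw_{ab}(\delta_a-\delta_b)^2,\qquad\|\delta\|_*=\big\|H^{-1}|H\delta|\big\|_\infty.$$
Since $H^{-1}$ has nonnegative entries, $\|\delta\|_\infty\le\|\delta\|_*$. Expanding the squares gives
$$\Gamma(\delta)+\nu\delta^2=2\delta\cdot H\delta-H(\delta^2).$$
Applying $H^{-1}$ yields
$$0\le H^{-1}\Gamma(\delta)\le2H^{-1}(\delta\cdot H\delta)-\delta^2\le2\|\delta\|_*^2\,\mathbf 1.\tag{3}$$

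Write $g_\nu(z+\delta)=g_\nu(z)+H\delta+\mathrm{Rem}(\delta)$. Because $0\le e^t-1-t\le t^2$ for $|t|\le1$, we have $|\mathrm{Rem}(\delta)|\le\Gamma(\delta)$ whenever $\|\delta\|_\infty\le\frac12$. The iteration reads
$$H\delta_{k+1}=-g_\nu(z)-\mathrm{Rem}(\delta_k)+e_k,$$
and $\|e_k\|_\infty\le\theta\nu$. If $\|\delta_k\|_*\le5\theta$, then (3) gives
$$\|\delta_{k+1}\|_*\le3\theta+50\theta^2+\theta\le5\theta.$$
By induction, $\|\delta_k\|_\infty\le5\theta=1/20$ for all $k$.

*The steps converge.* The map $g_\nu$ is the gradient of a strongly convex function, so it has a zero $z_\nu$. By (2), $\|z_\nu-z\|_\infty\le3\theta$. Put $E_k=z+\delta_k-z_\nu$. Then $g_\nu(z+\delta_k)=\bar H_kE_k$, where $\bar H_k$ averages $L(\cdot)+\nu I$ over a segment within distance $1/20$ of $z$. Thus $e^{-0.1}H\preceq\bar H_k\preceq e^{0.1}H$.

We have $E_{k+1}=(I-H^{-1}\bar H_k)E_k+H^{-1}e_k$ and $2^{-11h}I\preceq H\preceq2^{4h}I$. In the norm $\|E\|_H=(E^\top HE)^{1/2}$, it follows that
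$$\|E_{k+1}\|_H\le\tfrac12\|E_k\|_H+2^{-14h},\qquad\|E_0\|_H\le2^{3h}.$$
Hence $\|E_{20h}\|_H\le3\cdot2^{-14h}$, and
$$\|g_\nu(z+\delta_{20h})\|_2\le e^{0.1}\,2^{2h}\|E_{20h}\|_H\le4\cdot2^{-12h}\le\theta\nu.\qquad∎$$

## D Proofs of Lemmas B.3–B.5

We use two published inequalities.

- *Matrix Chernoff* (Tropp, 2012, Theorem 1.1). Let $Y_t$ be independent positive semidefinite $m\times m$ matrices with $\|Y_t\|\le\rho$ and $\sum_t\mathbb EY_t=I$. For $0<\delta<1$, $\Pr(\|\sum_tY_t-I\|>\delta)\le2m\,e^{-\delta^2/(3\rho)}$.
- *Random projection* (Achlioptas, 2003). Let $\Omega$ be an $m\times J$ matrix of independent uniform signs, and fix $f\in\mathbb R^m$. Then $\frac12\|f\|_2^2\le J^{-1}\|\Omega^\top f\|_2^2\le\frac32\|f\|_2^2$, except with probability $2e^{-J/24}$.

**Proof of Lemma B.3.** If $\sigma_i\le2^{\mathrm{poly}(h)}$, then $\sigma_i$ is computable from the result of a Sum. Let $F\ge1$ be an a priori bound on $2\max_j|f_j|$. Run Sum once with $v_j+\log(F+f_j)$ and once with $v_j+\log F$, and subtract. This computes
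$$\sum_{j:\,k_j=q_i}e^{u_i+v_j-\tilde c_{ij}}f_j.\tag{4}$$
The choices $(u_i,v_j,\tilde c)=(z_i,-z_{j'},c)$ and $(-z_{i'},z_j,c^\top)$ give the two off-diagonal blocks of $-L(z)$. With all keys and queries equal, they give the row and column sums of $P(z)$. These determine $g(z)$ and the diagonal of $L(z)$, whose contribution each vertex adds locally.

With $u=v=0$ and $\tilde c=0$, expression (4) is a sum of fixed-point numbers, so rounding recovers it exactly. By looping over pairs of memory slots, each token can post $\mathrm{poly}(h)$ key–value pairs and make $\mathrm{poly}(h)$ queries. A query returns the sum of the values with matching key. In particular, a token can read data from any vertex whose name it knows.

Now let $B$ be stored. For each triple $(m,b,w)$, its holder reads $k_b$ and $f_b$, and posts the value $wf_b$ under the key $(m,k_b)$. The query $(m,q)$ then returns $\sum_{b:\,k_b=q}B_{mb}f_b$. To access $B$, vertex $a$ queries $(a,q_a)$.

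To access $B^2$, the holder of each triple $(a,m,w')$ reads $q_a$, queries $(m,q_a)$, and multiplies the answer by $w'$. In a new exchange it posts the product under the key $a$. Vertex $a$ queries its own name and obtains $\sum_{b:\,k_b=q_a}(B^2)_{ab}f_b$. ∎

**Proof of Lemma B.4.** Write $N$ as $\mathrm{diag}(N\mathbf 1)$ plus the Laplacian with weights $w_{ab}=-N_{ab}$, $a\ne b$. The function $r$ vanishes on the diagonal and is a sum of $\mathrm{poly}(h)$ products of a function of $a$ and a function of $b$. So the sums
$$\sum_{b\ne a:\,k_b=q_a}w_{ab}\,r(a,b)f_b\tag{5}$$
are computable.

*Sharing the edges.* For $U\subseteq V$, let $L_U$ be the Laplacian of the edges inside $U$. Since $0\preceq L_U\preceq N$,
$$\sum_{\{a,b\}\subseteq U}w_{ab}N^{-1}[a,b]=\mathrm{tr}(N^{-1}L_U)\le\mathrm{rank}(L_U)\le|U|.$$
The *load* of $a\in U$ is $\sum_{b\in U\setminus\{a\}}w_{ab}r(a,b)$. The loads sum to at most $50|U|$, so at least half of them are at most $100$.

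Start with $U=V$. Compute the loads to within $1$ by (5), and remove from $U$ the set $U'$ of vertices whose computed load is at most $101$. After $h+2$ repetitions, $U$ is empty. For a vertex $a$ removed when the sets are $U$ and $U'$, define
$$\omega_a(b)=\mathbb 1[b\in U]-\tfrac12\mathbb 1[b\in U'],\qquad p_a(b)=\omega_a(b)\,w_{ab}\,r(a,b)/128\quad(b\ne a).$$
Then $\omega_a(b)+\omega_b(a)=1$ and $\sum_bp_a(b)\le1$.

*Ideal sampling.* Each vertex $a$ makes $s$ independent trials. A trial selects $b$ with probability $p_a(b)$, and selects nothing with the remaining probability. A selection creates the edge $\{a,b\}$ with weight $128/(s\,r(a,b))$. Let $\tilde N$ be $\mathrm{diag}(N\mathbf 1)$ plus the Laplacian of these edges. Then $\mathbb E\tilde N=N$.

After multiplication by $N^{-1/2}$ on both sides, each edge has norm at most $128/s$. The same holds for each of $s$ equal pieces of $\mathrm{diag}(N\mathbf 1)$. By matrix Chernoff, some $s=O(h/\eta^2)=O(h^3)$ gives
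$$(1-\eta/4)N\preceq\tilde N\preceq(1+\eta/4)N$$
except with probability $2^{-6h}$.

*Sampling by Sum.* Order the vertices by name. An ideal trial draws a uniform $t\in[0,1)$ and locates it among the at most $2n+1$ partial sums of $p_a$. It first compares $t$ with the total mass. It then finds the selected name digit by digit, by binary search. Each step needs the mass $\sum p_a(b)$ over the names $b$ with a given prefix. This is an instance of (5), with prefixes as keys and queries and with $f_b=\omega_a(b)/128$. The vector $f$ is the same for all $a$ removed in one repetition, so these vertices sample simultaneously.

The program uses the first $10h$ digits of $t$ and computes partial sums to within $2^{-10h}$. It reproduces the ideal trial unless $t$ is within $2^{1-10h}$ of a partial sum. Over all $2ns$ trials, this has probability at most $2ns(2n+1)2^{2-10h}\le2^{-6h}$.

*Rounding.* Multiply the edge weights and the entries of $N\mathbf 1$ by $1-\eta/2$. Approximate each within $2^{-20h}$ by a nonnegative multiple of $2^{-20h}$, and let $M$ be the resulting matrix. It is stored and has the required signs and row sums. The rounding error has norm $O(ns2^{-20h})\le\frac\eta82^{-16h}$. Therefore $(1-\frac78\eta)N\preceq M\preceq N$, and $1-\frac78\eta\ge e^{-\eta}$. ∎

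**Proof of Lemma B.5.** By Lemma B.3, products with $\Pi_k$, $\Pi_k^\top$ and $X$ are cheap and exact.

*Part 1.* The iteration $x\leftarrow x+X(f-Nx)$ contracts the error by a factor of at most $\frac12$ in the $N$-norm. Errors from computing $Nx$ and from rounding $x$ are amplified by at most $2^{O(h)}$. So $\mathrm{poly}(h)$ iterations at precision $2^{-\mathrm{poly}(h)}$ suffice.

*Part 2.* Each vertex draws one row of a sign matrix $\Omega$ with $J=O(h)$ columns, where $J$ is a power of two. The vertices compute $\Pi_j\Omega$ for $0\le j\le K$, using the old chain. Except with probability $2^{-5h}$, the random projection bound holds for all the vectors $\Pi_j^\top(1_a-1_b)$. Put $Y_k=I+2^{-k}N^{-1}$ and
$$r_k(a,b)=\frac5J\Big(\|\Omega^\top(1_a-1_b)\|_2^2+2^{-k}\sum_j\alpha_j\|(\Pi_j\Omega)^\top(1_a-1_b)\|_2^2\Big).$$
By the assumption on $X$,
$$\tfrac54Y_k[a,b]\le r_k(a,b)\le\tfrac{45}4Y_k[a,b].\tag{6}$$

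Set $N_0=N$. For $k=0,\dots,K-1$, apply Lemma B.4 to $N_k$ and $r_k$ to obtain $M_k$. Then put $B'_k=I-M_k$ and $N_{k+1}=I-(B'_k)^2$. We claim that, as long as these calls succeed, $N_k$ is accessible, lies in $\mathcal M$, and satisfies
$$\tfrac12Y_k\preceq N_k^{-1}\preceq e^{k\eta}Y_k.\tag{7}$$
Since $k\eta\le0.05$, inequalities (6) and (7) show that $r_k$ is a sketch for $N_k$. This justifies each call.

For $k=0$, (7) follows from $N^{-1}\succeq I$. Assume the claim for $k$. We have $0\preceq B'_k\prec I$, and $B'_k$ has nonnegative entries and row sums at most $1$. So $N_{k+1}$ has nonpositive off-diagonal entries and nonnegative row sums, and $0\prec N_{k+1}\preceq I$. It is accessible by Lemma B.3. Moreover,
$$N_{k+1}^{-1}=\tfrac12M_k^{-1}+\tfrac12(I+B'_k)^{-1},$$
where $N_k^{-1}\preceq M_k^{-1}\preceq e^\eta N_k^{-1}$ and $\frac12I\preceq(I+B'_k)^{-1}\preceq I$. As $Y_{k+1}=\frac12Y_k+\frac12I$, this gives (7) for $k+1$. Finally, (7) implies $N_{k+1}^{-1}\preceq2^{16h}I$. The claim follows.

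Define $X_K=I$ and
$$X_k=\tfrac12I+\tfrac12(I+B'_k)X_{k+1}(I+B'_k).$$
Unrolling shows that $X'=X_0$ is represented by the chain $(B'_k)$, with coefficients $2^{-k-1}$ for $k<K$ and $2^{-K}$ for $k=K$.

Since $Y_K\preceq(1+2^{-h})I$, inequality (7) and $N_K\preceq I$ give $e^{-0.06}N_K^{-1}\preceq X_K\preceq N_K^{-1}$. We also have the identity
$$M_k^{-1}=\tfrac12I+\tfrac12(I+B'_k)N_{k+1}^{-1}(I+B'_k).$$
Backward induction now yields $e^{-0.06}N_k^{-1}\preceq X_k\preceq e^{(K-k)\eta}N_k^{-1}$. The case $k=0$ completes the proof. ∎

## E Proof of Theorem 3.3

**The layer.** Only the registers $\mathtt u$ and $\mathtt v$ are used. Set $c_{ij}=0$ if $i$ or $j$ is the sink, which is what the bilinear expression in Appendix A gives. For query $i$ and key $j$:

- head 1 has score $\mathtt u_i\chi_j-\chi_i\mathtt v_j-c_{ij}$ and writes the value $\bar\chi_j-\chi_j$ to $\mathtt u$;
- head 2 has score $\chi_i\mathtt u_j-\mathtt v_i\chi_j-c_{ji}$ and writes the value $\chi_j-\bar\chi_j$ to $\mathtt v$.

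This is Daneshmand's gradient layer in units of $\lambda$, with the sign of $v$ reversed and the constant in the exponent dropped. The sink's registers also change, and we track them.

**Dynamics.** By induction, after $t$ layers the sink holds $(\mathtt u,\mathtt v)=(-\sigma_t,\sigma_t)$, where $\sigma_0=0$ and $d_t=\log n-\sigma_t$ obeys
$$d_{t+1}=d_t-\tanh(d_t/2).$$
Indeed, in both heads the sink gives score $-\sigma_t$ to each data key and $0$ to itself. Note that $0\le d_{t+1}\le d_t\le\log n$.

Define $z^t_i=\mathtt u_i+\sigma_t$, $z^t_{j'}=\mathtt v_j$ and $e^t=z^t-z^*$. Put
$$s_i=\log\sum_jP(z^t)_{ij},\qquad s_{j'}=-\log\sum_iP(z^t)_{ij}.$$
A data query gives the sink the score $-\sigma_t$ in both heads. Evaluating the two softmaxes gives
$$e^{t+1}_a=e^t_a-\tanh(s_a/2)+(d_t-d_{t+1})\,\mathbb 1[a\text{ is a row vertex}].$$

Since $s_i=e^t_i+\log\sum_jP^*_{ij}\exp(-e^t_{j'})$, we can write $s_i=e^t_i-\sum_jQ_{ij'}e^t_{j'}$, where
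$$Q_{ij'}=\int_0^1\mathrm{softmax}_j\big(-c_{ij}-z^*_{j'}-\tau e^t_{j'}\big)\,d\tau.$$
Let $\pi$ be the probability vector given by the same integral with $c_{ij}$ removed. It does not depend on $i$, and $Q_{ij'}\ge e^{-\beta}\pi_j$. In the same way, $s_{j'}$ equals $e^t_{j'}$ minus a convex combination of the $e^t_i$. Hence $s=(I-Q)e^t$ for a stochastic matrix $Q$ that moves between the two sides of $V$. In particular, $|s_a|\le\mathrm{osc}(e^t)$.

Let $\alpha_a=\tanh(s_a/2)/s_a$, read as $\frac12$ at $s_a=0$. Then $\frac1{2+|s_a|}\le\alpha_a\le\frac12$. With the stochastic matrix $T_t=I-\mathrm{diag}(\alpha_a)(I-Q)$,
$$e^{t+1}=T_te^t+(d_t-d_{t+1})\mathbf 1_{\rm rows}.\tag{8}$$

**Contraction.** Stochastic matrices do not increase oscillation. By (1) and (8), $\mathrm{osc}(e^t)\le\beta+2\log n$ for all $t$. So every $\alpha_a$ is at least $\alpha:=1/(2+\beta+2\log n)$.

Every row of $T_{t+1}$ puts mass at least $\alpha$ on the row vertices. Every row of $T_t$ indexed by a row vertex dominates $\alpha e^{-\beta}\pi$. Hence every row of $T_{t+1}T_t$ dominates $\rho\pi$, where $\rho=\alpha^2e^{-\beta}$. This is Doeblin's condition, and with (8) it gives
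$$\mathrm{osc}(e^{t+2})\le(1-\rho)\,\mathrm{osc}(e^t)+d_t-d_{t+2}.$$
Also $d_{t+2}\le(1-\alpha)d_t\le(1-2\rho)d_t$. The quantity $\Phi_t=\mathrm{osc}(e^t)+2d_t$ therefore satisfies
$$\Phi_{t+1}\le\Phi_t,\qquad\Phi_{t+2}\le(1-\rho)\Phi_t,\qquad\Phi_0\le\beta+3\log n.$$

Finally,
$$\hat A^{(\ell)}_{ij}=\frac{P^*_{ij}\exp(-e^\ell_{j'})}{\sum_kP^*_{ik}\exp(-e^\ell_{k'})},$$
so $\Delta(\hat A^{(\ell)})\le\mathrm{osc}(e^\ell)\le\Phi_\ell\le(\beta+3\log n)\exp(-\rho\lfloor\ell/2\rfloor)$. ∎
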